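# A Short Proof of the Error Expansion for Beta–Bernstein Smoothing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Beta–Bernstein smoother of Brown & Chen (1999) estimates a regression curve on $[0,1]$ from $n+1$ equispaced observations. This paper gives a short and complete proof of their expansion for its mean integrated squared error. The conditions are those of the original theorem: the curve has a continuous second derivative, the errors have constant variance, and the smoothing parameter $\lambda$ tends to infinity with $\lambda=o(n)$. The main step uses the Cauchy–Schwarz and Jensen inequalities to determine the variance to within a factor $\exp\{\lambda/(n+1)\}$, for every sample size and at every point of $[0,1]$. No local approximation of the weights and no separate boundary argument is needed.

*Key words:* Bernstein polynomials, beta kernels, integrated variance, Jensen's inequality, mean integrated squared error, non-parametric regression

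## 1. Introduction

This paper gives an elementary proof of the main result of Brown & Chen (1999), their theorem 4. That result expands the mean integrated squared error of the Beta–Bernstein smoother, and yields the rate $n^{-4/5}$ for twice continuously differentiable curves observed on an equispaced grid.

The error has a bias part and a variance part, and the variance is the harder of the two. It is proportional to a sum of squared beta-binomial probabilities whose parameters grow at different rates. Brown & Chen bounded its integral by estimating the largest probability, and found the leading constant by an argument which they describe as informal. Their variance results assume $\lambda=o(n^{1/2})$, where $\lambda$ is the smoothing parameter, while their main theorem is stated for $\lambda=o(n)$.

Later authors have analysed related estimators. Chen (1999) evaluated the integral of the squared beta kernel by Stirling's formula, for density estimation; Ouimet & Tolosana-Delgado (2022) extended this work to the simplex. Closest to the present problem, Chen (2000) and Daayeb *et al.* (2025) studied regression weights formed by integrating a beta or Dirichlet kernel over small disjoint cells, and reduced the variance to the integral of the squared kernel. Their theorems do not cover the Beta–Bernstein weights, each of which involves the kernel on the whole interval.

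The present paper makes the same reduction by a two-sided inequality. The logarithm of a beta kernel is a constant plus a non-negative combination of $\log t$ and $\log(1-t)$. By Jensen's inequality, the whole difficulty therefore comes down to the mean of one logarithm, which involves neither $\lambda$ nor the point of estimation. We have not found the resulting lower bound in the literature, nor an earlier complete proof of the expansion for all $\lambda=o(n)$.

The other ingredients are known. The averaging used in lemma 1 below is the operator of Durrmeyer (1967), and the upper variance bound reflects its contraction property in $L^2$; see Derriennic (1981). The formula for the expected harmonic number of a binomial variable appears, for example, in Mesner (2025). The bias is first reduced to that of the beta kernel, as in Brown & Chen (1999). What remains is the Voronovskaya formula for the Lupaş beta operator, which Gonska *et al.* (2014) treat through moment expansions. Here it is derived from the Stein identity for the beta distribution, for which see Goldstein & Reinert (2013) and Döbler (2015). Everything needed from these sources is proved below.

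Section 2 defines the estimator and section 3 states the results. Section 4 compares the argument with the original one, and section 5 gives the proofs.

## 2. The Beta–Bernstein estimator

The observations follow the model

$$y_j=m(j/n)+\epsilon_j,\qquad j=0,1,\ldots,n, \tag{1}$$

where the errors have mean zero and variance $\sigma^2$, and are independent or merely uncorrelated. Let $\lambda>0$, not necessarily an integer. For $x\in[0,1]$ put $a=\lambda x$ and $b=\lambda(1-x)$, and define on $0<t<1$

$$K_x(t)=\frac{t^a(1-t)^b}{B(a+1,b+1)},\qquad f_j(t)=\binom nj t^j(1-t)^{n-j}.$$

Thus $K_x$ is the Beta$(a+1,b+1)$ density. The estimator is

$$\hat m(x)=\sum_{j=0}^n y_jw_j(x),\qquad w_j(x)=\int_0^1K_x(t)f_j(t)\,dt. \tag{2}$$

The functions $f_j$ will be used in two ways. For fixed $t$ they are the Bi$(n,t)$ probabilities, so that $\sum_jf_j(t)=1$. For fixed $j$, the function $(n+1)f_j$ is the Beta$(j+1,n-j+1)$ density.

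## 3. Main results

The mean integrated squared error is

$$\mathrm{MISE}(\hat m)=\int_0^1[\mathrm{bias}\{\hat m(x)\}]^2\,dx+\mathrm{IV},\qquad \mathrm{IV}=\sigma^2\int_0^1\sum_{j=0}^nw_j^2(x)\,dx. \tag{3}$$

Theorem 1 deals with the bias, and theorems 2 and 3 with the integrated variance IV. Write

$$q(x)=(1-2x)m'(x)+\tfrac12x(1-x)m''(x),\qquad A_\lambda(x)=\int_0^1K_x^2(t)\,dt.$$

**Theorem 1**

*If $m\in C^2[0,1]$, then as $\lambda,n\to\infty$,*

$$\mathrm{bias}\{\hat m(x)\}=\lambda^{-1}q(x)+o(\lambda^{-1})+O(n^{-1})$$

*uniformly in $x\in[0,1]$.*

The next result is the central one. It is not asymptotic, and it includes the boundary points.

**Theorem 2**

*For all $n\geqslant1$, $\lambda>0$ and $x\in[0,1]$,*

$$e^{-\lambda/(n+1)}A_\lambda(x)\leqslant(n+1)\sum_{j=0}^nw_j^2(x)\leqslant A_\lambda(x). \tag{4}$$

The ratio of the two bounds is free of $x$, and tends to 1 precisely when $\lambda=o(n)$. It is then enough to integrate $A_\lambda$, which is an explicit ratio of beta functions.

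**Theorem 3**

*If $\lambda,n\to\infty$ with $\lambda=o(n)$, then*

$$\mathrm{IV}=\frac{\sqrt\pi}{2}\sigma^2n^{-1}\lambda^{1/2}\{1+o(1)\}.$$

Theorems 1 and 3 combine to give the theorem of Brown & Chen.

**Theorem 4**

*Under model (1), suppose that $m\in C^2[0,1]$ and that $\lambda,n\to\infty$ with $\lambda=o(n)$. Then*

$$\mathrm{MISE}(\hat m)=\lambda^{-2}\int_0^1q^2(x)\,dx+\frac{\sqrt\pi}{2}\sigma^2n^{-1}\lambda^{1/2}+o(\lambda^{-2}+n^{-1}\lambda^{1/2}). \tag{5}$$

*In particular $\mathrm{MISE}(\hat m)=O(\lambda^{-2}+n^{-1}\lambda^{1/2})$. The order of this bound is smallest when $\lambda$ has exact order $n^{2/5}$, and then $\mathrm{MISE}(\hat m)=O(n^{-4/5})$.*

When $\sigma^2$ and $Q=\int_0^1q^2(x)\,dx$ are positive, differentiation shows that the sum of the two leading terms in (5) is least at

$$\lambda^*=(\tfrac18\sqrt\pi\sigma^2)^{-2/5}Q^{2/5}n^{2/5}.$$

Any choice with $\lambda/\lambda^*\to1$, such as the nearest integer to $\lambda^*$, gives

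$$\mathrm{MISE}(\hat m)=5(\tfrac18\sqrt\pi\sigma^2)^{4/5}Q^{1/5}n^{-4/5}\{1+o(1)\}.$$

These are formulae (9) and (10) of Brown & Chen (1999).

## 4. Comparison with the original proof

Brown & Chen treat the variance twice. To find its order, they locate the largest weight, apply Stirling's formula to it away from the boundary, and use a different bound on two boundary strips. To find the constant, they make four successive approximations:

1. the integral over $x$ is replaced by a Riemann sum;
2. hypergeometric probabilities are replaced by binomial ones;
3. each sum of squared binomial probabilities is replaced by its asymptotic value, found by Fourier analysis for a fixed success probability;
4. the remaining sum is replaced by an integral with singular endpoints.

The errors in these four steps are not estimated. A complete proof on those lines would have to control each of them, including the terms where the success probability is near 0 or 1.

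Below, the order and the constant both come from (4). No individual weight is approximated, and the only limit taken is that of $A_\lambda$, which does not involve $n$.

For the bias, one integration by parts gives an exact formula in place of two Taylor expansions. This avoids a remainder evaluated at a random increment, and requires no moment beyond the second.

## 5. Proofs

Throughout, $\|\cdot\|$ is the supremum norm.

*Proof of theorem 1.* Let $T$ have density $K_x$, and let $B_nm(t)=\sum_jm(j/n)f_j(t)$. By (2), $E\{\hat m(x)\}=E\{B_nm(T)\}$. A binomial proportion has mean $t$ and variance $t(1-t)/n$, so Taylor's theorem gives $\|B_nm-m\|\leqslant\|m''\|/(8n)$. It remains to show that $\lambda E\{m(T)-m(x)\}\to q(x)$ uniformly in $x$.

Since $t(1-t)K_x'(t)=\lambda(x-t)K_x(t)$, integration by parts gives, for $g\in C^1[0,1]$,

$$\lambda E\{(T-x)g(T)\}=E\{(1-2T)g(T)+T(1-T)g'(T)\}. \tag{6}$$

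There are no boundary terms, because $t(1-t)K_x(t)$ vanishes at both ends. The choice $g(t)=t-x$ shows that $E\{(T-x)^2\}\leqslant2/\lambda$. Next take $g=g_x$, where

$$g_x(t)=\int_0^1m'\{x+u(t-x)\}\,du,\qquad g_x'(t)=\int_0^1u\,m''\{x+u(t-x)\}\,du.$$

As $(t-x)g_x(t)=m(t)-m(x)$, (6) becomes

$$\lambda E\{m(T)-m(x)\}=E\{G(x,T)\},\qquad G(x,t)=(1-2t)g_x(t)+t(1-t)g_x'(t).$$

The function $G$ is continuous on $[0,1]^2$, and $G(x,x)=q(x)$. By Chebyshev's inequality, for any $\delta>0$,

$$|E\{G(x,T)\}-q(x)|\leqslant\sup_{|t-x|\leqslant\delta}|G(x,t)-G(x,x)|+\frac{4\|G\|}{\lambda\delta^2}.$$

Let $\lambda\to\infty$ and then $\delta\to0$. Uniform continuity of $G$ makes the convergence uniform in $x$. ∎

The lower bound in theorem 2 rests on the following lemma. For $0<t<1$, draw $J$ from Bi$(n,t)$ and then, given $J=j$, draw $S_t$ from the beta density $(n+1)f_j$.

**Lemma 1**

*For $0<t<1$,*

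$$E(\log S_t)\geqslant\log t-\frac1{n+1},\qquad E\{\log(1-S_t)\}\geqslant\log(1-t)-\frac1{n+1}.$$

*Proof.* Let $H_j=\sum_{k=1}^jk^{-1}$, with $H_0=0$, and let $\psi=\Gamma'/\Gamma$. Differentiating $\log B(\alpha,\beta)$ in $\alpha$ shows that the logarithm of a Beta$(\alpha,\beta)$ variable has mean $\psi(\alpha)-\psi(\alpha+\beta)$. Since $\psi(z+1)=\psi(z)+1/z$,

$$E(\log S_t)=E\{\psi(J+1)\}-\psi(n+2)=E(H_J)-H_{n+1}.$$

Summing a geometric progression gives $H_j=\int_0^1\{1-(1-u)^j\}u^{-1}\,du$. Also $E\{(1-u)^J\}=(1-tu)^n$. Hence, with $v=tu$,

$$E(H_J)=\int_0^t\frac{1-(1-v)^n}{v}\,dv\geqslant H_n-\int_t^1\frac{dv}{v}=H_n+\log t.$$

This proves the first inequality. The second follows because $1-S_t$ has the same distribution as $S_{1-t}$. ∎

*Proof of theorem 2.* Since $\int_0^1f_j(t)\,dt=1/(n+1)$, the Cauchy–Schwarz inequality gives

$$(n+1)w_j^2(x)\leqslant\int_0^1K_x^2(t)f_j(t)\,dt.$$

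Summing over $j$ proves the upper bound.

For the lower bound, note that $\log K_x(s)$ is a constant plus $a\log s+b\log(1-s)$, where $a,b\geqslant0$ and $a+b=\lambda$. The definition of $S_t$, Jensen's inequality and lemma 1 give in turn

$$(n+1)\sum_{j=0}^nw_j(x)f_j(t)=E\{K_x(S_t)\}\geqslant\exp[E\{\log K_x(S_t)\}]\geqslant e^{-\lambda/(n+1)}K_x(t).$$

Multiply by $K_x(t)$ and integrate over $0<t<1$. ∎

*Proof of theorem 3.* Put

$$r(s)=\frac{\sqrt{\pi s}\,\Gamma(2s+1)}{4^s\,\Gamma^2(s+1)},\qquad s\geqslant0.$$

Stirling's formula, $\Gamma(s+1)\sim\sqrt{2\pi s}\,(s/e)^s$, shows that $r(s)\to1$ as $s\to\infty$. Being continuous on $[0,\infty)$, $r$ is therefore bounded. For $0<x<1$, writing the beta functions in terms of gamma functions gives

$$A_\lambda(x)=\frac{B(2a+1,2b+1)}{B^2(a+1,b+1)}=\frac{(\lambda+1)^2}{2\lambda+1}\,\frac{r(a)r(b)}{r(\lambda)}\,\frac1{\sqrt{\pi\lambda x(1-x)}}.$$

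Thus $\lambda^{-1/2}A_\lambda(x)$ converges to $\frac12\{\pi x(1-x)\}^{-1/2}$, and for all large $\lambda$ it is bounded by a fixed multiple of this integrable function. By dominated convergence,

$$\lambda^{-1/2}\int_0^1A_\lambda(x)\,dx\to\frac1{2\sqrt\pi}\int_0^1\frac{dx}{\sqrt{x(1-x)}}=\frac{\sqrt\pi}2.$$

The theorem follows on integrating (4) over $x$, since $e^{-\lambda/(n+1)}\to1$. ∎

*Proof of theorem 4.* As $n^{-1}=o(\lambda^{-1})$, theorem 1 shows that $\lambda\,\mathrm{bias}\{\hat m(x)\}$ converges uniformly to the bounded function $q(x)$. The integrated squared bias is therefore $\lambda^{-2}\int_0^1q^2(x)\,dx+o(\lambda^{-2})$. Substituting this and theorem 3 in (3) gives (5). Finally, if $\lambda=cn^{2/5}$ then

$$\lambda^{-2}+n^{-1}\lambda^{1/2}=(c^{-2}+c^{1/2})\,n^{-4/5}.$$

The factor $c^{-2}+c^{1/2}$ exceeds 1, and it stays bounded exactly when $c$ stays away from 0 and $\infty$. This proves the last assertion. ∎
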